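# The Consistency of MDL for Arbitrary Signal Models with Increasing Signal-to-Noise Ratio

Claude

*Autonomous unpublished manuscript*

***Abstract*—Schmidt and Makalic proved that two minimum description length (MDL) criteria recover the order of a Gaussian linear regression as the unknown noise variance tends to zero. This paper shows that the property belongs to the MDL principle in general. For any countable list of signal models of zero volume, linear or not, one explicit MDL criterion is consistent whenever any criterion is, under every noise distribution that has a density. The models that permit consistency at every signal, rather than almost every signal, are also characterised, and a two-part code attains it. A nonasymptotic inequality compares the error probability of MDL with that of any other criterion, with constants that do not depend on the sample size or the number of models. The corresponding Bayesian statement is false: there is a pair of models for which MDL is consistent, but the Bayes factor is inconsistent whatever priors are placed on the noise variance.**

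***Index Terms*—Model Selection, Consistency, Minimum Description Length, Nonlinear Models, Bayes Factors, Maximal Inequalities**

## I. Introduction

A model selection criterion is consistent at high signal-to-noise ratio (SNR) if its probability of error vanishes with the noise while the sample size $n$ stays fixed. Suppose that the data $\mathbf y\in\mathbb R^n$ are generated by

$$\mathbf y=\boldsymbol\mu^*+\sqrt{\tau^*}\,\boldsymbol\varepsilon, \tag{1}$$

where the signal $\boldsymbol\mu^*$ and the noise level $\tau^*>0$ are unknown. Unless stated otherwise, $\boldsymbol\varepsilon\sim N(\mathbf 0,\mathbf I_n)$. The signal comes from model $k^*$ in a finite or countable list. A criterion is any measurable, possibly randomised, estimate $\hat k$ based on $\mathbf y$. It is *consistent at* $\boldsymbol\mu^*$ if

$$\mathbb P\{\hat k=k^*\}\to1\quad\text{as }\tau^*\to0. \tag{2}$$

When $\hat k$ is found by minimising a description length, ties count as errors.

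Ding and Kay [1] showed that the Bayesian information criterion violates (2) for nested linear regressions. Schmidt and Makalic [2] replied that this is not a failure of the MDL principle. They established (2) for the normalized maximum likelihood criterion [3] and for $g$-MDL [4]. Later work has given conditions on the penalty for order and subset selection [5], and consistent procedures for sparse regression with unknown variance [6], [7], [8]. A related requirement on Bayes factors is known as information consistency [9]. The consistency proofs in these papers treat finitely many linear models in Gaussian noise.

For $n\to\infty$, much more is known. A martingale argument shows that MDL selects the true model from any countable list, for almost every parameter value, provided only that the models assign mutually singular laws to the data sequence [10]. That argument does not apply to (2). There is only one observation, and the criterion is not told how far the limit has progressed. A large model with very little noise must therefore compete with a small model with more noise.

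To pose the general problem, we specify model $k$ by a probability distribution $\pi_k$ for the signal. In a parametric model this is induced by a prior on the parameters. We call the model *unsaturated* if $\pi_k$ is concentrated on a set of zero Lebesgue measure, which generalises the requirement that there be fewer covariates than observations. A criterion is *consistent* if (2) holds for every $k^*$ and $\pi_{k^*}$-almost every $\boldsymbol\mu^*$.

This paper has four aims:

1. to show that one MDL criterion is consistent for every list of unsaturated models that admits a consistent criterion at all (Theorem 1);
2. to determine exactly when "almost every signal" can be replaced by "every signal" (Theorem 2);
3. to compare MDL with all other criteria at finite $n$ and finite SNR (Theorem 3);
4. to show that integrating the noise variance against a prior cannot achieve the first aim, however the prior is chosen (Theorem 4).

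The results are statistical, and we make no claim that the description lengths are always easy to compute.

## II. Consistency of MDL for arbitrary models

We write $|E|$ for the Lebesgue measure of a set $E$, and $B(\mathbf y,r)$ for a closed ball. The symbol $c$ stands for positive constants that depend only on $n$. Let $\gamma_s$ be the $N(\mathbf 0,s\mathbf I_n)$ density. For a finite measure or a nonnegative function $\nu$, define

$$H_s\nu=\gamma_s*\nu,\qquad A_t\nu=\frac1t\int_0^tH_s\nu\,ds,\qquad M\nu=\sup_{t>0}A_t\nu .$$

Thus $A_t\pi_k$ is the density of the data under model $k$ when the variance is uniform on $(0,t)$. Choose any weights $w_k>0$ that sum to one, and put

$$f_k=w_k\pi_k,\qquad h_k=\sum_{l\ne k}f_l .$$

The criterion we study selects the minimiser of

$$I(k)=-\log w_k-\log\,\sup_{t>0}A_t\pi_k(\mathbf y)=-\log Mf_k(\mathbf y). \tag{3}$$

Hyperparameters are also fitted to the data in [3] and [4]. The important feature of (3) is that the scale $t$ is never encoded. In place of Kraft's inequality, we have

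$$|\{M\nu>\lambda\}|\le\nu(\mathbb R^n)/\lambda\qquad\text{for all }\lambda>0. \tag{4}$$

This is the Hopf–Dunford–Schwartz maximal ergodic inequality [11], which was applied to Gaussian convolution in [12]. A proof is included in Section III.

Inequality (4) is enough to make (3) an MDL criterion in the strict sense. Let $p(x)=(2+|x|)^{-2}$, a probability density, and note that $G(x)=e^{-x}p(x)$ is strictly decreasing. By (4), $|\{\mathbf y:I(k)<x\}|\le w_ke^x$, so

$$\int G(I(k))\,d\mathbf y\le-w_k\int e^xG'(x)\,dx=w_k\int(p-p')\,dx=w_k .$$

The lengths $I(k)+2\log(2+|I(k)|)$ therefore satisfy Kraft's inequality over the pairs $(k,\mathbf y)$, and they have the same minimiser as $I(k)$.

We also use the Hardy–Littlewood function $M_0\nu(\mathbf y)=\sup_{r>0}r^{-n}\nu(B(\mathbf y,r))$. The kernel of $A_t$ is a mixture of uniform densities on centred balls, and it is at least $ct^{-n/2}$ on $B(\mathbf 0,\sqrt t)$. Hence

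$$c^{-1}M_0\nu\le M\nu\le cM_0\nu. \tag{5}$$

For example, consider a regression on $k<n$ linearly independent covariates with small residual variance $\hat\tau_k$. If the prior density is bounded, and bounded away from zero near the least-squares estimate, then (5) gives

$$I(k)=\left(\frac{n-k}2\right)\log\hat\tau_k+O(1).$$

This is the leading term of the criteria in [2]. The following lemma replaces the chi-squared calculations used there.

*Lemma 1:* Let $\alpha$ be a bounded positive function with $\limsup_{r\to0}r^{-n}\alpha(r)=\infty$, and put $\Lambda(\sigma)=\sup_{r\ge\sigma}r^{-n}\alpha(r)$. Let $h$ be a finite measure with $h(B(\boldsymbol\mu,r))=o(\alpha(r))$ as $r\to0$. If $\boldsymbol\varepsilon$ has a density on $\mathbb R^n$, then

$$Mh(\boldsymbol\mu+\sigma\boldsymbol\varepsilon)/\Lambda(\sigma)\to0$$

in probability as $\sigma\to0$.

*Proof:* Fix $R\ge1$ and $\delta>0$. Write $h=h'+h''$, where $h'$ is the restriction of $h$ to $B(\boldsymbol\mu,2R\sigma)$.

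The mass of $h'$ is $o(\alpha(2R\sigma))=o(\sigma^n\Lambda(\sigma))$. By (4), the set $\{Mh'>\delta\Lambda(\sigma)\}$ has volume $o(\sigma^n)$. The values of $\boldsymbol\varepsilon$ that place $\boldsymbol\mu+\sigma\boldsymbol\varepsilon$ in this set have volume $o(1)$, and therefore probability $o(1)$.

Now let $\mathbf y\in B(\boldsymbol\mu,R\sigma)$. A ball $B(\mathbf y,r)$ of positive $h''$-mass has $r\ge R\sigma$, and so lies in $B(\boldsymbol\mu,2r)$. By (5),

$$Mh''(\mathbf y)\le c\sup_{r\ge\sigma}r^{-n}h(B(\boldsymbol\mu,r)).$$

For a sufficiently small fixed $r_0$, the radii $r\le r_0$ contribute at most $\delta\Lambda(\sigma)$ to this bound. The larger radii contribute a bounded amount, while $\Lambda(\sigma)\to\infty$. It follows that

$$\limsup_{\sigma\to0}\mathbb P\{Mh(\boldsymbol\mu+\sigma\boldsymbol\varepsilon)>2\delta\Lambda(\sigma)\}\le\mathbb P\{\|\boldsymbol\varepsilon\|>R\},$$

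and we let $R\to\infty$. □

*Theorem 1:* For any countable list of unsaturated models, the following are equivalent.

(a) There is a consistent criterion, which may be given the value of $\tau^*$.

(b) The distributions $\pi_k$ are mutually singular.

(c) The MDL criterion (3) is consistent.

When they hold, the following is true for every $k^*$ and $\pi_{k^*}$-almost every $\boldsymbol\mu^*$. For every noise vector $\boldsymbol\varepsilon$ that has a density,

$$\inf_{l\ne k^*}I(l)-I(k^*)\to\infty\quad\text{in probability as }\tau^*\to0. \tag{6}$$

*Proof:* Clearly (c) implies (a). If $\pi_k$ and $\pi_l$ are not mutually singular, every set of full $\pi_k$-measure meets every set of full $\pi_l$-measure. A consistent criterion would then select both $k$ and $l$ with probability tending to one at some signal. Thus (a) implies (b).

Assume (b), and write $k=k^*$ and $\sigma=\sqrt{\tau^*}$. Besicovitch's differentiation theorem [13, Theorem 2.22] states that if $\nu$ and $\nu'$ are mutually singular, locally finite Borel measures on $\mathbb R^n$, then

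$$\nu'(B(\boldsymbol\mu,r))/\nu(B(\boldsymbol\mu,r))\to0\quad\text{as }r\to0$$

for $\nu$-almost every $\boldsymbol\mu$. Both $h_k$ and Lebesgue measure are singular with respect to $f_k$. Hence, for $\pi_k$-almost every $\boldsymbol\mu^*$, Lemma 1 applies with $h=h_k$ and $\alpha(r)=f_k(B(\boldsymbol\mu^*,r))$. It gives

$$\sup_{l\ne k}e^{-I(l)}\le Mh_k(\mathbf y)=o_P(\Lambda(\sigma)).$$

For $r\ge\sigma$, the ball $B(\boldsymbol\mu^*,r)$ lies in $B(\mathbf y,(1+\|\boldsymbol\varepsilon\|)r)$. By (5),

$$e^{-I(k)}\ge c\,(1+\|\boldsymbol\varepsilon\|)^{-n}\Lambda(\sigma).$$

These two bounds prove (6), and hence (c). □

The noise in (6) may be coloured, biased or heavy-tailed, and its law need not be known. The conclusion also survives the addition of uniformly bounded terms to $I(k)$. In particular, since (5) holds equally for $\sup_sH_s\nu$, one may simply maximise the marginal likelihood $H_\tau\pi_k(\mathbf y)$ over $\tau$.

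The restriction to unsaturated models cannot be dropped. Suppose that $\pi_l$ has a positive density on an open ball $U$ to which another model gives positive mass. Let $\varphi_l(\mathbf y)$ be the probability that a criterion, not knowing $\tau^*$, selects $l$. Since $H_\tau\varphi_l\to\varphi_l$ almost everywhere, consistency under model $l$ forces $\varphi_l=1$ almost everywhere on $U$. The criterion then fails at every signal in $U$ from the other model.

### A. Consistency for superimposed signals

Condition (b) is usually automatic. Consider the nonlinear models

$$\boldsymbol\mu=\mathbf s(\boldsymbol\theta_1)+\dots+\mathbf s(\boldsymbol\theta_k),\qquad k=0,\dots,q, \tag{7}$$

where $\mathbf s$ is real analytic on a connected open subset of $\mathbb R^d$, and its range lies in no affine hyperplane of $\mathbb R^n$. Sums of sinusoids, of damped exponentials and of rank-one tensors have this form. The parameters need not be identifiable.

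*Corollary 1:* Give the parameters of each model (7) any prior that has a density. If $n>dq$, then (3) consistently estimates the number of components, under every noise density.

*Proof:* Let $r_k\le dk<n$ be the largest rank of the Jacobian of (7). This is the largest dimension of a sum of $k$ column spaces of Jacobians of $\mathbf s$. Taken over all $\boldsymbol\theta$, these column spaces span $\mathbb R^n$. A sum of dimension $r_k<n$ can therefore be enlarged by one more of them, and $r_{k+1}>r_k$.

By analyticity, the rank is $r_k$ outside a null set of parameters. By the constant rank theorem, $\pi_k$ is concentrated on countably many $r_k$-dimensional manifolds, and gives no mass to sets of zero $r_k$-dimensional Hausdorff measure. The models are thus unsaturated and mutually singular, and Theorem 1 applies. □

For instance, $3q+1$ equally spaced samples suffice to count up to $q$ real sinusoids with unknown amplitudes, phases and frequencies.

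### B. Consistency of two-part MDL at every signal

We now discard the priors and specify model $k$ by a set of signals $\Theta_k$. A two-part code [14] consists of countable codebooks $C_k\subseteq\Theta_k$ and code lengths $\ell$ with $\sum_k\sum_{\mathbf z\in C_k}e^{-\ell(\mathbf z)}\le1$. Maximising the likelihood over the variance gives, up to a constant,

$$I_2(k)=\inf_{\mathbf z\in C_k}\left\{\ell(\mathbf z)+\frac n2\log\|\mathbf y-\mathbf z\|^2\right\}. \tag{8}$$

Recall that an $F_\sigma$ set is a countable union of closed sets. Dembo and Peres [15] used separation by such sets as a criterion for testing as $n\to\infty$; see [16] for recent developments. A related fact in real analysis is that Baire class one functions extend from null sets to approximately continuous functions [17]. The next theorem shows that $F_\sigma$ separation also governs (2), and that a two-part code always suffices.

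*Theorem 2:* Let the $\Theta_k$ be countably many disjoint nonempty sets of zero Lebesgue measure. The following are equivalent.

(a) Some criterion, which may be given $\tau^*$, is consistent at every signal of every $\Theta_k$.

(b) The $\Theta_k$ are contained in pairwise disjoint $F_\sigma$ sets.

(c) Some two-part criterion (8) is consistent at every signal of every $\Theta_k$, under every noise density.

*Proof:* Clearly (c) implies (a). Under Gaussian noise, $\mathbb P_{\boldsymbol\mu,\tau}\{\hat k=k\}$ is continuous in $\boldsymbol\mu$. Given (a), the sets

$$\bigcup_{m\ge1}\ \bigcap_{\tau\le1/m}\left\{\boldsymbol\mu:\mathbb P_{\boldsymbol\mu,\tau}\{\hat k=k\}\ge2/3\right\}$$

are therefore as required in (b).

Assume (b). Write each $F_\sigma$ set as a countable union of compact sets, and list all these sets as $Z_1,Z_2,\dots$. Let $k_i$ be the model to which $Z_i$ belongs. Put $Y_i=Z_i\cap\Theta_{k_i}$, and omit the indices for which $Y_i$ is empty. If $k_i\ne k_j$, the distance $\delta_{ij}$ between $Z_i$ and $Z_j$ is positive.

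We build a discrete measure $p_i$ on $Y_i$ by making two contributions for each $m\ge1$.

- Cover the null set $Y_i$ by countably many balls $B(\mathbf z,r_{\mathbf z})$, with centres in $Y_i$ and positive radii satisfying $\sum r_{\mathbf z}^n\le4^{-m}/2$. Give each centre mass $2^mr_{\mathbf z}^n$.
- Share mass $2^{-m-1}$ equally among the points of a finite $2^{-m}$-net of $Y_i$.

The total mass is at most one. Let $\alpha_i(\boldsymbol\mu,r)$ be the mass of the largest atom of $p_i$ in $B(\boldsymbol\mu,r)$. The two contributions ensure, respectively, that

$$\limsup_{r\to0}r^{-n}\alpha_i(\boldsymbol\mu,r)=\infty\ \ (\boldsymbol\mu\in Y_i),\qquad\inf_{\boldsymbol\mu\in Y_i}\alpha_i(\boldsymbol\mu,r)>0\ \ (r>0).$$

We may therefore choose $v_j\in(0,2^{-j}]$ recursively so that

$$v_j\le2^{-j}v_i\inf_{\boldsymbol\mu\in Y_i}\alpha_i(\boldsymbol\mu,\delta_{ij})\quad\text{whenever }i<j\text{ and }k_i\ne k_j. \tag{9}$$

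Put $f_k=\sum_{i:k_i=k}v_ip_i$ and $h_k=\sum_{l\ne k}f_l$. Let $C_k$ be the set of atoms of $f_k$, with $\ell(\mathbf z)=-\log f_k(\{\mathbf z\})$.

Fix $\boldsymbol\mu^*\in Y_i$, and put $k=k_i$ and $\alpha(r)=v_i\alpha_i(\boldsymbol\mu^*,r)$. Let $j(r)$ be the least index $j$ for which $k_j\ne k$ and $Z_j$ meets $B(\boldsymbol\mu^*,r)$, or $\infty$ if there is none. Then $j(r)\to\infty$ as $r\to0$. Every such $Z_j$ has $\delta_{ij}\le r$. Once $j(r)>i$, (9) gives

$$h_k(B(\boldsymbol\mu^*,r))\le\sum_{j\ge j(r)}2^{-j}\alpha(r)=o(\alpha(r)).$$

By (5) and Lemma 1, with $\sigma=\sqrt{\tau^*}$,

$$\sup_{l\ne k}e^{-I_2(l)}\le M_0h_k(\mathbf y)=o_P(\Lambda(\sigma)).$$

On the other hand, $B(\boldsymbol\mu^*,r)$ contains a point $\mathbf z\in C_k$ with $e^{-\ell(\mathbf z)}\ge\alpha(r)$. Hence $e^{-I_2(k)}\ge(1+\|\boldsymbol\varepsilon\|)^{-n}\Lambda(\sigma)$, which proves (c). □

For any closed null sets $\Gamma_1\subset\Gamma_2\subset\cdots$, the differences $\Gamma_k\setminus\Gamma_{k-1}$ are $F_\sigma$ sets. A suitable two-part code thus recovers the order of every signal in every nested sequence of closed null models, with no smoothness assumption.

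## III. Accuracy of MDL with finite noise variance

The constants in (5) depend on $n$, so the preceding proofs give no uniform control when the sample size and the list of models grow with the SNR. We obtain such control from a local form of (4). Its proof uses the filling scheme of Chacon and Ornstein [18], stopped after finitely many steps.

*Lemma 2:* Let $\nu$ be a finite measure, let $g\ge0$ be integrable, and let $T,L>0$. Put

$$E=\{\mathbf y:A_t\nu(\mathbf y)>A_tg(\mathbf y)\text{ for some }t\le T\}.$$

Then $A_L(g1_E)\le(1+T/L)\,A_{T+L}\nu$ almost everywhere.

*Proof:* All relations below hold almost everywhere. Let $\eta=2^{-m}$, $Q=H_\eta$, $\nu'=A_\eta\nu$ and $g'=A_\eta g$. Writing $F^\pm$ for positive and negative parts, define

$$F_0=\nu'-g',\qquad F_{j+1}=QF_j^+-F_j^-,\qquad V_j=\sum_{i<j}F_i^+ .$$

By induction, $F_j^+\le Q^j\nu'$ and $F_{j+1}^-\le F_j^-\le g'$. Since $F_{j+1}-F_j=QF_j^+-F_j^+$, we also have

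$$F_j=F_0+QV_j-V_j. \tag{10}$$

Thus $F_0+QV_j\le V_{j+1}$, and a further induction gives

$$j\,(A_{j\eta}\nu-A_{j\eta}g)=\sum_{i<j}Q^iF_0\le V_j .$$

Let $N=\lfloor T/\eta\rfloor$, and let $E_\eta$ be the set on which $A_{j\eta}\nu>A_{j\eta}g$ for some $1\le j\le N$. On $E_\eta$, some $F_i$ with $i<N$ is positive, so $F_N^-=0$ there. Using (10),

$$g'1_{E_\eta}\le g'-F_N^-\le\nu'+QV_N-V_N .$$

Apply $\eta\sum_{j<J}Q^j$, where $J=\lfloor L/\eta\rfloor$. The terms in $V_N$ telescope, and $V_N\le\sum_{i<N}Q^i\nu'$. Therefore

$$\eta\sum_{j<J}Q^j(g'1_{E_\eta})\le\eta\sum_{j<J+N}Q^j\nu'\le(T+L)A_{T+L}\nu. \tag{11}$$

For almost every $\mathbf y$, both $A_t\nu(\mathbf y)$ and $A_tg(\mathbf y)$ are finite and continuous in $t\in(0,T]$. Hence $E_\eta$ increases to $E$, up to a null set, as $m\to\infty$. Also $g'\to g$ in $L^1$, so $g'1_{E_\eta}\to g1_E$ in $L^1$. The $H_s$ form a strongly continuous family of contractions on $L^1$. The left side of (11) therefore converges in $L^1$ to $LA_L(g1_E)$. □

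To obtain (4), take $g=\lambda1_{B(\mathbf 0,R)}$, so that $E\supseteq\{\sup_{t\le T}A_t\nu>\lambda\}$. Integrate the conclusion of the lemma, let $L\to\infty$, and then let $R,T\to\infty$.

Now let the noise be Gaussian. Draw $k^*$ with probabilities $w_k$, draw $\boldsymbol\mu^*$ from $\pi_{k^*}$, and independently draw $\tau^*$ uniformly from $(0,a)$. Write $\mathbb P_a$ for the resulting law. A criterion that selects $k$ with probability $\varphi_k(\mathbf y)$ has error probability

$$e_\varphi(a)=\sum_k\int(1-\varphi_k)\,A_af_k\,d\mathbf y .$$

Let $e_{\rm MDL}(a)$ be the error probability of (3). In the next theorem the competing criterion may be tuned to the noise scale, which (3) does not know.

*Theorem 3:* Let $n$ and the countable list of models be arbitrary. Let $0<a\le T$, $L>0$ and $0<x\le n$. Let $D$ be any Borel set whose volume is at most that of a ball of radius $\sqrt{xT}$. Then, for every criterion $\varphi$,

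$$e_{\rm MDL}(a)\le3\left(1+\frac TL\right)e_\varphi(T+L)+\mathbb P_a\{\mathbf y\notin D\}+\mathbb P\{\chi_n^2\le x\}. \tag{12}$$

*Proof:* The sum of independent uniform variables on $(0,s)$ and $(0,t)$ has density at most $1/\max(s,t)$. As $H_uH_v=H_{u+v}$, this gives

$$A_sA_t\nu\le\frac1{\max(s,t)}\int_0^{s+t}H_u\nu\,du. \tag{13}$$

Put $g_k=A_af_k$. By (13), $A_tg_k\le2Mf_k$ for all $t$. Let $f=\sum_kf_k$ and $S=\sup_{s\ge T}H_sf$. Fix $\xi>2$, and define

$$E_k=\{\mathbf y:\xi A_th_k(\mathbf y)>A_tg_k(\mathbf y)\text{ for some }t\le T\}.$$

An error under model $k$ implies $Mh_k\ge Mf_k$. For $t>T$ we have $A_th_k\le\max(A_Th_k,S)$. An error therefore implies that

$$\sup_{t\le T}A_th_k\ge Mf_k\qquad\text{or}\qquad S\ge Mf_k\ge g_k .$$

Since $0<Mf_k<\infty$ almost everywhere, the first alternative places $\mathbf y$ in $E_k$, apart from a null set. The functions $u_k=A_L\varphi_k$ are nonnegative and sum to one, so

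$$e_{\rm MDL}(a)\le\sum_k\int(1-u_k)g_k+\sum_k\int_{E_k}u_kg_k+\sum_k\int_{\{g_k\le S\}}u_kg_k. \tag{14}$$

The kernel of $A_L$ is symmetric. The first sum thus equals $\sum_k\int(1-\varphi_k)A_LA_af_k$, which is at most $(1+T/L)e_\varphi(T+L)$ by (13).

The second sum equals $\sum_k\int\varphi_kA_L(g_k1_{E_k})$. By Lemma 2 with $\nu=\xi h_k$, it is at most

$$\xi\left(1+\frac TL\right)\sum_k\sum_{l\ne k}\int\varphi_kA_{T+L}f_l=\xi\left(1+\frac TL\right)e_\varphi(T+L).$$

The third sum is at most $\mathbb P_a\{\mathbf y\notin D\}+\int_DS$. We have $S\le\bar\gamma*f$, where $\bar\gamma=\sup_{s\ge T}\gamma_s$ is a decreasing function of the radius. The integral of $\bar\gamma$ over any translate of $D$ is thus at most its integral over $B(\mathbf 0,\sqrt{xT})$. On this ball $\bar\gamma=\gamma_T$, because $\gamma_s(\mathbf z)$ decreases in $s$ for $s\ge\|\mathbf z\|^2/n$. Hence $\int_DS\le\mathbb P\{\chi^2_n\le x\}$.

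Substituting these bounds in (14) and letting $\xi\to2$ proves (12). □

With $L=T$, the first term of (12) is $6e_\varphi(2T)$. For fixed $n$, fixed $T$ and unsaturated models, the other two terms can be made to vanish as $a\to0$, because the data concentrate on sets of vanishing volume.

These two terms cannot be omitted in general, for MDL or any other criterion. Take one model to be a point mass and the other to have a positive density. Then $\inf_\varphi e_\varphi(2a)\to0$, but the argument following Theorem 1 shows that no single criterion has vanishing error.

For large $n$, Theorem 3 shows that MDL tolerates as much noise as any criterion, without even the loss of a constant factor.

*Corollary 2:* Consider any sequence of lists of models and noise bounds $a=a_n$, with $n\to\infty$. Suppose that, with probability tending to one, $\boldsymbol\mu^*$ lies within distance $o(\sqrt{na})$ of a nonrandom set of $e^{o(n)}$ points. If $e_\varphi(a)\to0$ for some sequence of criteria, then $e_{\rm MDL}(a)\to0$.

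*Proof:* Fix $\delta\in(0,1/4)$, and put $a'=(1-4\delta)a$, $T=(1-\delta)a$ and $L=\delta a$. Let $D$ be the union of the balls of squared radius $(1-3\delta)na$ about the given points. Then $\mathbb P_{a'}\{\mathbf y\notin D\}\to0$.

For large $n$, the volume of $D$ is at most that of a ball of squared radius $(1-2\delta)na$. We may thus apply (12) at $a'$ with $x=n(1-2\delta)/(1-\delta)$, and all three terms vanish. Finally, $e_{\rm MDL}(a)\le e_{\rm MDL}(a')+4\delta$, and $\delta$ is arbitrary. □

As an example, consider selecting at most $q$ of $p\ge2$ covariates from an arbitrary design, with $\|\boldsymbol\mu^*\|^2\le na\,\mathrm{SNR}$. The usual volume bound on covering numbers shows that the hypothesis holds whenever $q\log(p(1+\mathrm{SNR}))=o(n)$. Note that Theorem 3 and Corollary 2 concern the error averaged over $\tau^*\in(0,a)$, whereas Theorems 1 and 2 involve no such average.

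## IV. Inconsistency of mixtures over the noise variance

Instead of fitting the noise scale, a fully Bayesian code gives $\tau$ a prior $W_k$, independent of the signal within model $k$. It then minimises

$$-\log\,(K_k*\pi_k)(\mathbf y),\qquad K_k=\int\gamma_s\,W_k(ds). \tag{15}$$

We allow $W_k$ to be any nonzero measure on $(0,\infty)$ for which $K_k$ is finite away from the origin. This includes every proper prior and the Jeffreys prior $d\tau/\tau$, and it absorbs the model weights.

For $n\to\infty$, mixture codes with proper priors are consistent under mutual singularity alone [10]. The high-SNR analogue fails even when the $W_k$ are tailored to the models.

*Theorem 4:* For every $n\ge1$ there are two unsaturated, mutually singular models $\pi_1,\pi_2$ with compact supports such that (15) is inconsistent under Gaussian noise for every choice of $W_1,W_2$.

By Theorem 1, the criterion (3) is consistent for these models. One part of the construction defeats priors that put too much weight on small variances, and another defeats all remaining priors.

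*Proof:* For $i\ge1$, let $m_i=4^i$, and let $J_i$ be the set of integers in $[m_i,m_{i+1})$. We use three ingredients.

First, let $\rho$ be the law of $\left(\sum_id_i2^{-m_i},0,\dots,0\right)$, where the $d_i$ are independent and uniform on $\{0,1,2,3\}$. It has no atoms, and its support is a null set. Fixing $d_1,\dots,d_i$ defines a *cluster* of mass $4^{-i}$, whose base point is obtained by setting the later digits to zero. Each cluster lies within $4\cdot2^{-4m_i}$ of its base point, and distinct base points are at least $2^{-m_i}$ apart. Label the $m_i$ clusters by $j=2m_i,\dots,3m_i-1$, and call their base points $\mathbf x_{ij}$.

Second, let $\omega_{ij}$ be uniform on the points of the grid $2^{-m_{i+3}}\mathbb Z^n$ that lie in $B(\mathbf x_{ij},4\cdot2^{-j})$. Then $\omega=\sum_{i,j}8^{-i}\omega_{ij}$ is a discrete probability measure.

Third, for $k=1,2$, let $\lambda_k$ be the following law on $[0,1]^n$. All binary digits of all coordinates are independent. They are fair, except that digits $m_1,m_2,\dots$ of the first coordinate equal one with probability $k/3$. By the strong law of large numbers, $\lambda_1$, $\lambda_2$ and Lebesgue measure are mutually singular. Each $\lambda_k$ gives positive mass to every nonempty open subset of the cube, and

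$$\lambda_k(B(\mathbf y,2^{-j}))\le c\,(4/3)^i\,2^{-jn}\qquad\text{for all }\mathbf y\text{ and all }j\in J_i. \tag{16}$$

Let $\mathbf v=(10,0,\dots,0)$, and denote translation by a superscript. The models

$$\pi_1=\tfrac13\left(\rho+\omega^{\mathbf v}+\lambda_1^{2\mathbf v}\right),\qquad\pi_2=\tfrac13\left(\omega+\rho^{\mathbf v}+\lambda_2^{2\mathbf v}\right)$$

are unsaturated and mutually singular.

Suppose that (15) is consistent for some $W_1,W_2$. Each $K_k$ is a positive, decreasing, continuous function of the radius $r>0$, which we write as $K_k(r)$. Define

$$\kappa_k(j)=2^{-jn}K_k(2^{-j}),\qquad b_k(i)=\sum_{j\in J_i}\kappa_k(j)>0 .$$

We first show that

$$b_2(i+1)<b_1(i)/4\quad\text{for all large }i. \tag{17}$$

Take a large $i$ for which this inequality fails. At least half of the $4^i$ cluster labels $j$ satisfy $\kappa_1(j)\le2\cdot4^{-i}b_1(i)$. Fix such a label, and let $\mathbf y$ satisfy

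$$2\cdot2^{-j}\le\|\mathbf y-\mathbf x_{ij}\|\le3\cdot2^{-j}. \tag{18}$$

Cluster $j$ is at distance at least $2^{-j}$ from $\mathbf y$, and the rest of $\pi_1$ is at distance at least $2^{-m_i-1}$. Since $j\ge2m_i$ and $m_i+1\in J_i$,

$$\begin{aligned}(K_1*\pi_1)(\mathbf y)&\le4^{-i}K_1(2^{-j})+K_1(2^{-m_i-1})\\&\le\left(2\cdot16^{-i}+2^{1-m_i}\right)2^{jn}b_1(i)\\&\le3\cdot16^{-i}\,2^{jn}b_1(i).\end{aligned}$$

For $l\in J_{i+1}$, the shells $\{\mathbf z:2^{-l-1}<\|\mathbf z-\mathbf y\|\le2^{-l}\}$ are disjoint and lie in $B(\mathbf x_{ij},4\cdot2^{-j})$. The mesh of the grid is negligible compared with their radii, so shell $l$ has $\omega_{ij}$-mass at least $c\,2^{(j-l)n}$. Therefore

$$(K_2*\pi_2)(\mathbf y)\ge c\,8^{-i}2^{jn}b_2(i+1)\ge(c/4)\,8^{-i}2^{jn}b_1(i).$$

For large $i$, model 2 is thus preferred throughout (18).

Now let $\boldsymbol\mu^*$ belong to cluster $j$, and let $\tau^*=4^{-j}$. As $\|\boldsymbol\mu^*-\mathbf x_{ij}\|\le2^{-j}/4$, the data satisfy (18) whenever $9/4\le\|\boldsymbol\varepsilon\|\le11/4$. This event has a fixed positive probability. The clusters concerned have total $\rho$-mass at least $1/2$. If the inequality in (17) failed for infinitely many $i$, the signals lying in such clusters infinitely often would also have $\rho$-mass at least $1/2$. Consistency would fail at each of them. This proves (17).

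The same argument near $\mathbf v$ gives (17) with the two models interchanged. Adding the two inequalities shows that

$$b_1(i)+b_2(i)=O(4^{-i}). \tag{19}$$

By (16), $\lambda_k$ has no atoms, and the contribution of $B(\mathbf y,2^{-m_N})$ to $(K_k*\lambda_k)(\mathbf y)$ is at most

$$\sum_{j\ge m_N}K_k(2^{-j-1})\,\lambda_k(B(\mathbf y,2^{-j}))\le c\sum_{i\ge N}(4/3)^i\left(b_k(i)+b_k(i+1)\right).$$

By (19), this tends to zero uniformly in $\mathbf y$ as $N\to\infty$. Hence $K_k*\lambda_k$ is the uniform limit of the continuous functions $\min\{K_k,K_k(2^{-m_N})\}*\lambda_k$. The other components of $\pi_k$ are at positive distance from the open cube $U=2\mathbf v+(0,1)^n$. The difference $K_1*\pi_1-K_2*\pi_2$ is therefore continuous on $U$.

If this difference is positive somewhere in $U$, then model 1 is preferred on an open set of positive $\pi_2$-mass, and consistency fails under model 2. Otherwise model 1 is never strictly preferred in $U$, which has $\pi_1$-mass $1/3$, and consistency fails under model 1. Either case contradicts the assumption that (15) is consistent. □

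## References

[1] Q. Ding and S. Kay, "Inconsistency of the MDL: On the performance of model order selection criteria with increasing signal-to-noise ratio," *IEEE Transactions on Signal Processing*, vol. 59, no. 5, pp. 1959–1969, 2011.

[2] D. F. Schmidt and E. Makalic, "The consistency of MDL for linear regression models with increasing signal-to-noise ratio," *IEEE Transactions on Signal Processing*, vol. 60, no. 3, pp. 1508–1510, 2012.

[3] J. Rissanen, "MDL denoising," *IEEE Transactions on Information Theory*, vol. 46, no. 7, pp. 2537–2543, 2000.

[4] M. H. Hansen and B. Yu, "Model selection and the principle of minimum description length," *Journal of the American Statistical Association*, vol. 96, no. 454, pp. 746–774, 2001.

[5] S. Kallummil and S. Kalyani, "High SNR consistent linear model order selection and subset selection," *IEEE Transactions on Signal Processing*, vol. 64, no. 16, pp. 4307–4322, 2016.

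[6] ——, "High SNR consistent compressive sensing without signal and noise statistics," arXiv:1811.07131, 2018.

[7] A. Owrang and M. Jansson, "A model selection criterion for high-dimensional linear regression," *IEEE Transactions on Signal Processing*, vol. 66, no. 13, pp. 3436–3446, 2018.

[8] P. B. Gohain and M. Jansson, "Robust information criterion for model selection in sparse high-dimensional linear regression models," arXiv:2206.08731, 2022.

[9] F. Liang, R. Paulo, G. Molina, M. A. Clyde, and J. O. Berger, "Mixtures of $g$ priors for Bayesian variable selection," *Journal of the American Statistical Association*, vol. 103, no. 481, pp. 410–423, 2008.

[10] A. Barron, J. Rissanen, and B. Yu, "The minimum description length principle in coding and modeling," *IEEE Transactions on Information Theory*, vol. 44, no. 6, pp. 2743–2760, 1998.

[11] N. Dunford and J. T. Schwartz, *Linear Operators, Part I: General Theory*. Interscience, 1958, ch. VIII.

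[12] E. M. Stein and J.-O. Strömberg, "Behavior of maximal functions in $\mathbb R^n$ for large $n$," *Arkiv för Matematik*, vol. 21, pp. 259–269, 1983.

[13] L. Ambrosio, N. Fusco, and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press, 2000.

[14] J. Rissanen, "Modeling by shortest data description," *Automatica*, vol. 14, no. 5, pp. 465–471, 1978.

[15] A. Dembo and Y. Peres, "A topological criterion for hypothesis testing," *The Annals of Statistics*, vol. 22, no. 1, pp. 106–117, 1994.

[16] P. Boeken, E. Skapinakis, K. Genin, and J. M. Mooij, "Topological criteria for hypothesis testing with finite-precision measurements," arXiv:2601.13946, 2026.

[17] G. Petruska and M. Laczkovich, "Baire 1 functions, approximately continuous functions and derivatives," *Acta Mathematica Academiae Scientiarum Hungaricae*, vol. 25, pp. 189–212, 1974.

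[18] R. V. Chacon and D. S. Ornstein, "A general ergodic theorem," *Illinois Journal of Mathematics*, vol. 4, pp. 153–160, 1960.
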